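# Sharp limits for segmenting a binary response on an arbitrary tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent binary responses are observed at the leaves of a known tree, and their success probability changes at a few unknown nodes. For every binary tree we bound, from both sides, the minimax probability of missing the true segmentation and the minimax number of misplaced leaves. Both are governed by explicit functionals of the tree, and the exponents in the bounds agree up to a factor arbitrarily close to one. This gives a necessary and sufficient condition for exact recovery and removes the logarithm from the known segmentation rate. We also determine the best exponent for the probability of underestimating the number of changes. All estimators run in polynomial time.

Behr, Ansari, Munk, and Holmes (1) introduced `treeSeg`, which carries multiscale change-point inference (2) over to trees. For $n$ leaves, a fixed minimal scale $\lambda$, and a fixed minimal difference $\delta$ between success probabilities, they prove three kinds of results. The number of active nodes is underestimated with probability at most $C_1e^{-C_2n}$ (their Theorem 2). The localization error is of order at most $\log(n)/n$, against a lower bound of order $1/n$ on one particular tree (their Theorems 4 and 5). Recovery is exact on trees which they call $\gamma$-spreading (their Theorem 6).

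For totally ordered data, localization rates without the logarithm are known (3). For observations at all vertices of a graph, two-piece partitions can be recovered at a rate which is worst-case optimal up to a logarithm (4). The risk bounds in (5, 6) concern the mean vector. None of these results says what can be recovered on a given tree. We prove two theorems.

- First, Theorem 1 describes the minimax segmentation error on each individual tree, with $\lambda$, $\delta$, and the number of active nodes allowed to vary with $n$. For fixed $\lambda$ and $\delta$, exact recovery is possible if and only if one quantity $g$, read off from the tree, tends to infinity. The $\gamma$-spreading condition forces $g$ to be proportional to $n$.
- Second, Theorem 2 gives an estimator with the optimal underestimation exponent at each individual signal. For $\lambda,\delta\le1/3$, the supremum of the attainable constants $C_2$ is $-\lambda\log(1-\delta^2)$.

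## 1. Results

Let $T$ be a rooted binary tree with leaves $1,\dots,n$, and let $Y_i\sim\text{Bernoulli}(p_i)$ be independent. Cutting the edges above a set of *active nodes* splits $T$ into *regions*, whose leaf sets are the *segments*. Let $k(p)$ be the least number of active nodes such that $p$ is constant on every segment.

Let $\mathcal S=\mathcal S(T,m,\delta,k)$ contain the signals with at most $k$ active nodes for which every segment has at least $m$ leaves and the values on any two segments differ by at least $\delta$. The setting of (1) corresponds to $m=\lceil n\lambda\rceil$. Segments need not be contiguous in any ordering of the leaves. Since all values lie in $[0,1]$, we may assume $k\le1/\delta$.

The loss $D(p,\tilde p)$ is the least number of leaves that must be moved to turn the partition into level sets of $\tilde p$ into that of $p$. It is a metric on partitions. We write $K(x,\theta)$ for the Kullback–Leibler divergence of Bernoulli$(x)$ from Bernoulli$(\theta)$, summed over coordinates for vectors, and set

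$$I(\delta)=-\tfrac12\log(1-\delta^2)\ \ge\ \delta^2/2 .$$

The letter $C$ denotes universal constants.

**A. Segmentation rates on a given tree.** For the next definition, merge the two edges at the root, so that all inner vertices have degree three. Let $m\ge2$.

*Definition 1.* The *trunk* is the subtree formed by the edges with at least $m$ leaves on each side. Every leaf is carried by its nearest trunk vertex. According to their degree in the trunk, these vertices are of three kinds:

- an *end* (degree one) carries at least $m$ leaves;
- a vertex of degree two carries between $1$ and $m-1$ leaves, its *side group*;
- a *fork* (degree three) carries no leaves.

Ends and forks divide the trunk into paths, called *limbs*. An *interval* $J$ is a nonempty set of consecutive interior vertices of a limb, and $|J|$ is the number of leaves it carries. Traverse the interior of each limb in a fixed direction and cut it into *stretches*, closing a stretch as soon as it carries at least $m$ leaves. For $a\in\{0,1\}$ and $\kappa>0$, define the score of a stretch $S$ by

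$$\psi_a(S)=\max_{\text{intervals }J\subset S}|J|^ae^{-\kappa|J|}.$$

Let $\Phi_a(\kappa)$ be the sum of the $k$ largest scores, or of all scores if there are fewer than $k$.

Every stretch carries fewer than $2m$ leaves, and only the last one on a limb can carry fewer than $m$. For $p\in\mathcal S$ all cut edges belong to the trunk.

*Theorem 1.* Let $T$ be any binary tree, $2\le m\le n$, $\delta,\varepsilon\in(0,1/2]$, and $1\le k\le1/\delta$. Put $\kappa_\pm=(1\pm\varepsilon)I(\delta)$.

a) With $c_\varepsilon=\varepsilon e^{-16/\varepsilon}/1920$, every estimator $\tilde p$ satisfies

$$\sup_{p\in\mathcal S}P_p\big(D(p,\tilde p)>0\big)\ge1-e^{-c_\varepsilon\Phi_0(\kappa_+)},\qquad \sup_{p\in\mathcal S}E_pD(p,\tilde p)\ge c_\varepsilon\Phi_1(\kappa_+).$$

b) There is a polynomial-time estimator $\hat p$, which uses only $T$, $Y$, $m$, and a level $\alpha\in(0,1/2]$, with the following property. Whenever

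$$\varepsilon^2m\delta^2\ge3\cdot10^4\,\log\frac{n}{m\alpha},\tag{1}$$

it satisfies

$$\sup_{p\in\mathcal S}P_p\big(D(p,\hat p)>0\big)\le C\,\Phi_0(\kappa_-)+\alpha,\qquad \sup_{p\in\mathcal S}E_pD(p,\hat p)\le C\,\Phi_1(\kappa_-)+n\alpha .$$

Eq. 1 does not involve $k$, and it allows $\alpha$ as small as $(n/m)\exp(-\varepsilon^2m\delta^2/(3\cdot10^4))$. The exponent $I(\delta)$ is the Chernoff information between the Bernoulli laws with means $(1\pm\delta)/2$. An analogous quantity governs community detection (7).

Let $g$ be the size of the smallest side group, with $g=\infty$ if there is none.

*Corollary 1.* Fix $\lambda$, $\delta\le1/2$, and $1\le k\le1/\delta$. Take any sequence of trees with $n\to\infty$ and $m=\lceil n\lambda\rceil$, and let $R_n$ be the minimax probability of $D>0$. Then $R_n\to0$ if and only if $g\to\infty$. If $g\to\infty$ and $g=o(n)$, then

$$R_n=(1-\delta^2)^{(1+o(1))\,g/2}.$$

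*Proof.* We have $e^{-\kappa g}\le\Phi_0(\kappa)\le ke^{-\kappa g}$. For each fixed $\varepsilon$, Eq. 1 holds with $\alpha$ exponentially small in $n$. Apply Theorem 1 and let $\varepsilon\to0$. □

A $\gamma$-spreading tree has $g\ge\gamma\lambda n$. To see this, apply Definition 1 of (1) to the two single-node segmentations given by the trunk edges next to a side group: one of the intervals in that definition must lie inside the side group. Theorem 1 therefore also gives the exponentially small error of Theorem 6 in (1), without conditioning on the estimated number of active nodes.

The loss $d(p,\hat p)$ of (1) is the largest distance from a true change-point in the leaf order to the nearest estimated one, divided by $n$. We count $0$ and $n$ as estimated change-points. This convention is not needed when all constant runs of $p$ have length at least $n\lambda$.

*Corollary 2.* If $m\delta^2\ge C\log(2n/m)$, the choice $\alpha=1/(n\delta^2)$ gives $\sup_{\mathcal S}E_pD(p,\hat p)\le Ck/\delta^2$ on every tree. For fixed but unknown $\lambda$ and $\delta$, the choice $m=\lceil\sqrt n\rceil$, $\alpha=1/n$ gives $E_p\,d(p,\hat p)=O(1/n)$, uniformly over trees and signals.

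*Proof.* In both cases Eq. 1 holds with $\varepsilon=1/2$, in the second case for large $n$. Also $\Phi_1(\kappa)\le k/\kappa$. It remains to show $d\le D/(n\lambda)$, which is trivial if $D\ge n\lambda$.

Let $D<n\lambda$. A true change-point bounds the offspring of an active node, and no value of $p$ occurs both inside and outside that offspring. Unless $0$ or $n$ is within distance $D$, the $D+1$ nearest leaves on each side include one that is not moved. These two leaves have different values of $\hat p$. Hence $d\le D/n$. □

This closes the gap between Theorems 4 and 5 of (1).

*Example 1.*

- A perfect tree has no side groups, so $\Phi_0=\Phi_1=0$ for all $k$.
- On a caterpillar all side groups are single leaves. If $(k+2)m\le n$ and $m\ge\delta^{-2}$, then $\Phi_1(\kappa_\pm)$ is of order $k/\delta^2$, so Corollary 2 is sharp.
- Attach clades of $g<m$ leaves along a path with at least $k$ stretches. Then $\Phi_0(\kappa)=ke^{-\kappa g}$. If $k\to\infty$ and $m\delta^2/\log(2n/m)\to\infty$, exact recovery has a sharp threshold at $gI(\delta)=\log k$.

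**B. The number of active nodes.** An estimator $\tilde k$ has *level* $\alpha$ if $P_p(\tilde k>k(p))\le\alpha$ for all $p\in[0,1]^n$. Put $\tau=\log\frac{1+\delta}{1-\delta}$.

*Theorem 2.* Let $0<\alpha<1/2$. On every binary tree there is a polynomial-time estimator $\hat k$ of level $\alpha$, which uses only $T$, $Y$, and $\alpha$, such that the following hold.

a) For all $m$, $k$, and $\delta\in(0,1)$, with $t=6k\log n+\log(1/\alpha)+2$,

$$\sup_{p\in\mathcal S}P_p\big(\hat k<k(p)\big)\le(1-\delta^2)^m\exp\big(t+\tau\sqrt{mt}\big).$$

b) Let $\delta\le1/3$, $k\ge2$, and $n\ge3m$, and let $T$ have nested clades of $m$ and $2m$ leaves. Then every $\tilde k$ of level $\alpha$ satisfies

$$\sup_{p\in\mathcal S}P_p\big(\tilde k<k(p)\big)\ge(1/2-\alpha)(1-\delta^2)^m .$$

c) Fix $\alpha$ and $\eta>0$. Take any sequence of trees and signals $p\in[\eta,1-\eta]^n$ with $1\le k(p)=o(n/\log n)$, and set $\mathcal E(p)=\min\{K(q,p):k(q)<k(p)\}$. Then

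$$\log P_p\big(\hat k<k(p)\big)=-\mathcal E(p)+o(n),$$

and every $\tilde k$ of level $\alpha$ has $\log P_p(\tilde k<k(p))\ge-\mathcal E(p)-O(\sqrt n)$.

Part c) requires neither a minimal scale nor separated values.

## 2. Methods

**A. Implementation.** We construct the estimator $\hat p$ of Theorem 1. Ties are broken by fixed rules.

*Step 1: the values.* A segment may be scattered in small pieces among many others, so scanning a fixed family of leaf sets need not reveal its value. We use instead a pass from the leaves to the root in which every observation is read at most once. It is modeled on Fitch's parsimony algorithm (8) and on sequential change detection (9).

Let $s$ be the power of two in $(m/64,m/32]$, and put

$$\Lambda=\log(1/\alpha)+3\log(2n/s),\qquad w=\sqrt{\Lambda/(2s)},\qquad r(h)=w\,(s/h)^{2/3}.$$

A *probe* has a center $\mu$ and receives a stream of observations. For each $h\in\{1,2,4,\dots,s\}$ it divides this stream into consecutive *batches* of length $h$. It is *rejected* as soon as the mean of a completed batch of length $h$ differs from $\mu$ by more than $w+r(h)$.

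Each node holds either a *pool* of unread leaves, possibly empty, or a nonempty set of probes. Leaf $i$ holds the pool $\{i\}$. Inner nodes are processed in a fixed order, children first.

1. If both children hold probes, the node holds all of these probes.
2. If both hold pools, the node holds their union, provided it has fewer than $s$ leaves. Otherwise $s$ of its leaves are read, the rest are dropped, and the node holds a newly *founded* probe centered at the mean of these $s$ observations.
3. If one child holds a pool and the other holds probes, leaves are taken from the pool one at a time, read, and given to all probes not yet rejected. If all probes become rejected, the node holds the rest of the pool. Otherwise the pool runs out, and the node holds the surviving probes.

Afterwards go through all probes ever founded, and keep a center if it is more than $2w$ away from those already kept. The kept centers $\mu_0,\dots,\mu_\ell$ define the *labels* $0,\dots,\ell$. If $\ell=0$ or the trunk is empty, return a constant.

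*Step 2: the ends.* The *vote* of a set of leaves with empirical mean $x$ is the label $j$ which minimizes

$$\min\{K(x,\theta):\theta\in[0,1],\ |\theta-\mu_j|\le w\}.$$

Let $H_j$ be the smallest subtree of the trunk containing all ends whose leaves vote $j$. If two of these subtrees meet, return a constant. Otherwise give label $j$ to the leaves carried by $H_j$. Call a limb *open* if it is contained in no $H_j$.

*Step 3: the open limbs.* A labeling $z$ of the interior of a limb splits it into *runs*, that is, maximal intervals with constant label. Call $z$ *admissible* if every run other than the first and the last carries at least $m$ leaves.

An interval inside a run is *eligible* if it contains the first or last vertex of that run, or carries at least $m$ leaves. Let $\rho(z)$ be the number of leaves in the union of all eligible intervals whose vote differs from their label. On each open limb choose an admissible $z$ which minimizes $\rho(z)$. This is an estimator built from tests, in the spirit of (10).

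*Step 4: projection.* For each $j$ fix one leaf used to found $\mu_j$. Among the leaf labelings which give these leaves their own labels and have at most $\ell$ active nodes, choose a $z$ nearest in Hamming distance to the result of Steps 2 and 3. Return $\hat p_i=\mu_{z_i}$.

Step 3 is a shortest path problem, because $\rho$ is additive over runs. Step 4 is a dynamic program on the tree (11). The running time is thus polynomial in $n$, with a degree that does not depend on $k$. The worst-case bound in (1) is $O(n^{\hat k+2})$.

**B. Two inequalities.**

*Lemma 1.* If $a,b,x,y\in[0,1]$, $\delta\in(0,1)$, and $b-a\ge\delta$, then

$$K(x,a)+K(y,b)\ge2I(\delta)-\tau(y-x).$$

*Proof.* The variational formula for $K$ gives

$$K(x,a)\ge\tau x-\log(1-a+ae^\tau),\qquad K(y,b)\ge\tau(1-y)-\log\big(b+(1-b)e^\tau\big).$$

The arguments of the logarithms sum to $2+(1+a-b)(e^\tau-1)\le2(1+\delta)$, so their product is at most $(1+\delta)^2$. Finally, $\tau-2\log(1+\delta)=2I(\delta)$. □

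Fix $\kappa>0$. Call a set $J$ of leaves with common success probability $\theta$ *atypical* if $K(\bar Y_J,\theta)\ge\kappa$.

*Lemma 2.* Consider an ordered list of $N$ leaves with common success probability $\theta$. Some initial part of length at least $h$ is atypical with probability at most $2e^{-\kappa h}$. Some consecutive part of length at least $m$ is atypical with probability at most $4(N/m)e^{-\kappa m/2}$.

*Proof.* The claim is trivial for $\theta\in\{0,1\}$. Otherwise let $x_-<\theta<x_+$ solve $K(x_\pm,\theta)=\kappa$, and let $L_\pm$ be the likelihood ratio of Bernoulli$(x_\pm)$ to Bernoulli$(\theta)$. If there is no solution on one side, no atypical mean lies on that side, and we omit it. By monotonicity in $\bar Y_J$, an atypical $J$ has $\prod_{i\in J}L_\pm(Y_i)\ge e^{\kappa|J|}$ for one of the signs.

Ville's inequality states that a nonnegative martingale started at $1$ ever reaches $u$ with probability at most $1/u$. This gives the first claim. A consecutive part of length at least $m$ contains a position divisible by $m$. Split it there; one of the two products is at least $e^{\kappa m/2}$. Apply Ville's inequality for each such position, direction, and sign. □

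**C. Proof of Theorem 1 b).** Fix $p\in\mathcal S$ and its regions, and put $\kappa=\kappa_-$. We have $9\le\Lambda\le24\log(n/(m\alpha))$, so Eq. 1 yields

$$w\le\varepsilon\delta/6\le\delta/12,\qquad s\ge\delta^{-2}.\tag{2}$$

*Lemma 3.* On an event $G_1$ of probability at least $1-\alpha/2$, Step 1 keeps exactly one center for each segment. This center is founded on leaves of that segment and lies within $w$ of its value.

*Proof.* Let $G_1$ be the event that every founding sample and every completed batch $B$ satisfies $|\bar Y_B-\bar p_B|\le r(|B|)$.

Index probes by order of founding, and batches by probe, length, and position in the stream. Earlier readings determine which leaf is read next and which sample or batches it enters. No leaf is read twice. Hence, for a fixed index and any real $u$, the product of the factors $\exp(u(Y_i-p_i)-u^2/8)$ over the leaves received so far is a supermartingale, by Hoeffding's lemma. A given sample or batch of length $h$ is therefore completed and violates its bound with probability at most $2e^{-2hr(h)^2}$. Since $\Lambda\ge9$,

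$$2hr(h)^2=\Lambda(s/h)^{1/3}\ge\Lambda+3\log(s/h)=\log(1/\alpha)+3\log(2n/h).$$

There are at most $n/s$ probes, and so at most $2(n/h)^2$ indices of length $h$. Thus $P(G_1^c)\le\alpha\sum_hh/(2n)\le\alpha/2$.

On $G_1$ we show the following for every region $R$, by induction from the bottom of the tree: probes founded in $R$ use only leaves of $R$, at least one probe is founded in $R$, and it is still held at the top node of $R$.

By induction, the top nodes of the regions directly below $R$ hold probes. So all pools in $R$ consist of leaves of $R$, and a probe founded in $R$ has its center within $w$ of the value $\theta_R$. While in $R$ it receives only leaves of $R$, so it is not rejected there.

Suppose that no probe is founded in $R$. Then no leaf of $R$ is dropped. Each one either lies in a pool at the top node, which has fewer than $s$ leaves, or is given to a probe founded in a lower region $X$. Let $j\ge1$ be the integer with

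$$j\delta\le|\theta_X-\theta_R|<(j+1)\delta,$$

and let $h$ be the least power of two with $h\ge sj^{-3/2}$. Then $h\le s$ and $r(h)\le jw$. Moreover $h\le2sj^{-3/2}$, because $j\le1/\delta$ and $s\ge\delta^{-2}$.

A batch of $h$ leaves of $R$ rejects any probe from $X$, since $j\delta-w-r(h)>w+r(h)$. Any $2h-1$ consecutive observations of a stream contain such a batch. The surviving probes from $X$ travel through $R$ together and receive the same leaves. They therefore receive fewer than $4sj^{-3/2}$ leaves of $R$ in total. At most two regions $X$ correspond to each $j$. So the number of leaves of $R$ is less than

$$s+8s\sum_{j\ge1}j^{-3/2}<22s<m,$$

a contradiction. This completes the induction.

Centers from the same region differ by at most $2w$, and centers from different regions by at least $\delta-2w>2w$. The lemma follows. □

If $k(p)=0$ we are done, so let $k(p)\ge1$. On $G_1$ identify labels with segments.

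*Wrong votes are atypical.* Suppose a subset $J$ of a segment with value $\theta$ votes for another label. Then $K(\bar Y_J,\theta')\le K(\bar Y_J,\theta)$ for some $\theta'$ with $|\theta'-\theta|\ge\delta-2w$. Lemma 1 with $x=y$, the bound $I'\le4\delta/3$ on $[0,\delta]$, and Eq. 2 give

$$K(\bar Y_J,\theta)\ge I(\delta-2w)\ge I(\delta)-8w\delta/3\ge\kappa .$$

So $J$ is atypical. Atypicality does not refer to the centers, and hence reusing the data of Step 1 causes no difficulty.

Let $G_2$ be the event that no end is atypical, and that no interval inside a true run with at least $m$ leaves is atypical. By Lemma 2, $\kappa\ge\delta^2/4$, and Eq. 1,

$$P(G_2^c)\le6(n/m)e^{-\kappa m/2}\le\alpha/2 .$$

*Few limbs are open.* On $G_1\cap G_2$ all ends vote correctly. Each $H_j$ then lies in region $j$, so Step 2 makes no error, and the open limbs form a nonrandom family determined by $p$.

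Contract each nonempty $H_j$ to a point and regard the open limbs as edges. This gives a tree with at most $k+1$ contracted points, in which all other vertices have degree three. It has at most $2k-1$ edges. Hence the open limbs contain at most $3k$ true runs, with at most $6k$ extremities.

For such an extremity $e$, consider the intervals which start at $e$, stay in its run, and carry fewer than $m$ leaves. Let $Z_e$ be the size of the largest atypical one, or $0$ if there is none.

*The error is controlled by the $Z_e$.* Two admissible labelings $z,z'$ of a limb differ on at most $\rho(z)+\rho(z')$ leaves. Indeed, let $J=A\cap A'$ be a nonempty intersection of runs of $z$ and $z'$ with different labels. If $J$ contains no extremity of $A$, then $J=A'$, and this run is neither first nor last, so $|J|\ge m$. Thus $J$ is eligible for $z$, and by symmetry for $z'$. Its vote contradicts at least one of the two labels.

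The true labeling $z^*$ is admissible, because a run between two cut edges of a limb carries a whole segment. So Step 3 mislabels at most $2\rho(z^*)$ leaves of the limb. On $G_1\cap G_2$, $\rho(z^*)$ is at most the sum of the $Z_e$ on that limb. The truth is also feasible in Step 4, which therefore at most doubles the error. Consequently

$$D(p,\hat p)\le4\sum_eZ_e\qquad\text{on }G_1\cap G_2.\tag{3}$$

*Summation.* The intervals considered for $e$ meet at most two stretches, since an interval meeting three would contain one with at least $m$ leaves. Call these the stretches of $e$. Lemma 2 gives $P(Z_e\ge h)\le2e^{-\kappa h}$. In particular, $P(Z_e>0)\le2\psi_0(S)$ for the stretch $S$ containing $e$.

Put $\varphi(h)=he^{-\kappa h}$, and let $\varphi^*$ be its maximum over the sizes of the intervals considered for $e$. For each range $[2^l,2^{l+1})$ which contains such a size, let $h_l$ be the least one. Then

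$$EZ_e\le4\sum_l\varphi(h_l)\le C\varphi^* .$$

For the last step, the terms with $\kappa h_l\le1$ sum to at most three times the largest such $h_l$, which is at most $3\varphi^*$. Among the other terms, $\varphi$ is decreasing, $h_l$ at least doubles every second term, and $\varphi(2h)\le\frac34\varphi(h)$.

Since $\varphi$ is subadditive, $\varphi^*$ is at most the sum of $\psi_1$ over the stretches of $e$. A stretch carries fewer than $2m$ leaves, so it meets at most three true runs and belongs to at most six extremities. At most $12k$ stretches occur in all. Hence

$$\sum_eP(Z_e>0)\le C\Phi_0(\kappa),\qquad\sum_eEZ_e\le C\Phi_1(\kappa).$$

Together with Eq. 3, $D\le n$, and $P(G_1\cap G_2)\ge1-\alpha$, this proves the claim. □

**D. Proof of Theorem 1 a).** We embed independent two-point problems in the tree, as in Assouad's method. The main point is that a fixed share of the score can be realized simultaneously, whatever the shape of the trunk.

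*Lemma 4.* Give the stretches nonnegative weights. There are vertex-disjoint paths in the trunk, each containing one marked stretch and carrying at least $m$ leaves on either side of it, such that the marked stretches have at least $1/30$ of the total weight.

*Proof.* Let $B$ be the largest marked weight of such a family. Call a stretch *inner* if, on its own limb, it has a neighboring stretch with at least $m$ leaves on each side. An inner stretch and its two neighbors form a suitable path. Inner stretches whose positions on their limbs agree modulo $3$ give disjoint paths. So the inner stretches weigh at most $3B$.

Each limb has at most three other stretches. Let the heaviest of them represent the limb. Root the trunk at an end. A single path between two ends shows that the representative of the top limb weighs at most $B$.

For the remaining limbs we build paths at random from the top down, leaving the top limb unused. A path which enters a fork continues into one of the two lower limbs, chosen uniformly. At a fork which is not entered, with probability $1/2$ a new path starts and runs into both lower limbs. One of these two limbs is then chosen uniformly, and its representative is marked.

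The resulting paths are disjoint and terminate at ends. Each limb below a fork is used with probability $1/2$, whether or not that fork is entered. So each fork starts a path with probability at least $1/4$, and each representative below a fork is marked with probability at least $1/8$. After discarding paths without a mark, we see that these representatives weigh at most $8B$. The total weight is thus at most $3B+3(B+8B)=30B$. □

*Lemma 5.* Let $|c-1/2|\le\varepsilon/8$. For testing Bernoulli$(c-\delta/2)$ against Bernoulli$(c+\delta/2)$ from $h$ observations, with equal prior weights, the Bayes error is at least $\frac12e^{-16/\varepsilon}e^{-\kappa_+h}$.

*Proof.* Let $V_\pm$ be the log-likelihood ratio of $c$ against $c\pm\delta/2$. Twice the Bayes error equals $E_c\exp(-\max V_\pm)$, which is at least $\exp(-E_c\max V_\pm)$ by Jensen's inequality.

For $0\le u\le1/4$ we have $1/4-(u+\varepsilon/8)^2\ge(1-3\varepsilon/8)(1/4-u^2)$. Therefore

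$$K(c,c\pm\delta/2)=\int_0^{\delta/2}\frac{u\,du}{(c\pm u)(1-c\mp u)}\le\frac{I(\delta)}{1-3\varepsilon/8}\le(1+\varepsilon/2)I(\delta).$$

The denominator in the integral exceeds $1/7$. So the log-odds of $c$ and $c\pm\delta/2$ differ by at most $7\delta/2$, and $V_\pm$ has standard deviation at most $2\delta\sqrt h$. Using $4\delta\sqrt h\le\varepsilon h\delta^2/4+16/\varepsilon$, we get

$$E_c\max V_\pm\le(1+\varepsilon/2)hI(\delta)+4\delta\sqrt h\le\kappa_+h+16/\varepsilon .\qquad\square$$

Now fix $a\in\{0,1\}$ and assume $\Phi_a(\kappa_+)>0$, since otherwise there is nothing to prove. Give the $k$ highest-scoring stretches their scores as weights, and all others weight zero. Apply Lemma 4 and keep the $\lceil\varepsilon k/16\rceil$ heaviest marked stretches, or all of them if there are fewer. Let $N$ be their number, and let $J_1,\dots,J_N$ be intervals attaining their scores. Then

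$$\sum_j|J_j|^ae^{-\kappa_+|J_j|}\ge\frac{\varepsilon}{480}\,\Phi_a(\kappa_+).\tag{4}$$

Extend the $N$ paths to a partition of the tree into $N$ connected parts. Leaves carried by a path necessarily lie in its part. So part $j$ consists of the leaves of $J_j$ and of sets $U_j$ and $W_j$ on its two sides, each with at least $m$ leaves.

Put $c_j=1/2+2\delta(j-1)$. Since $k\delta\le1$, we have $|c_j-1/2|\le\varepsilon/8$. For $\omega\in\{-1,1\}^N$, let $p^\omega$ take the values

$$c_j-\delta/2\ \text{ on }U_j,\qquad c_j+\omega_j\delta/2\ \text{ on }J_j,\qquad c_j+\delta/2\ \text{ on }W_j .$$

This signal has $2N-1\le k$ active nodes and belongs to $\mathcal S$. Since $|J_j|<2m\le|U_j|+|W_j|$, exchanging the two segments of a part never reduces the loss. Hence

$$D(p^\omega,p^{\omega'})=\sum_j|J_j|\,\mathbf 1\{\omega_j\ne\omega'_j\}.$$

Let $\omega$ be uniform. Its coordinates are independent given $Y$, and their Bayes errors $\pi_j$ obey Lemma 5 with $h=|J_j|$. Any estimator thus finds the true partition with probability at most $\prod_j(1-\pi_j)\le\exp(-\sum_j\pi_j)$. Replacing an estimator by the nearest $p^\omega$ at most doubles its loss, so its Bayes risk is at least $\frac12\sum_j|J_j|\pi_j$. Eq. 4 with $a=0$ and $a=1$ gives the two claims. □

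**E. Proof of Theorem 2.** We compare the likelihood with a mixture, as in universal inference (12), and use a prior similar to that of (13). The large deviation argument follows the method of (14, 15).

Let $f_q$ be the likelihood under $q$. Let $\Gamma$ be the set of fractions in $[0,1]$ with denominator at most $n$, so that $|\Gamma|\le n^2$. Give the root a uniform value in $\Gamma$. Every other node copies the value of its parent with probability $1-1/n$, and otherwise draws a uniform value in $\Gamma$. Let $M$ be the resulting marginal likelihood, and define

$$\hat k=\min\{k(q):f_q(Y)\ge\alpha M(Y)\}.$$

Both $M(Y)$ and the maximal likelihood for each number of active nodes are computed by dynamic programming over $\Gamma$, which contains all possible segment means. The level is $\alpha$, because $P_p(f_p(Y)<\alpha M(Y))\le\alpha\sum_yM(y)=\alpha$.

For the upper bounds we may take $k=k(p)\ge1$. Suppose $\hat k<k$, witnessed by $q$. The active nodes of $p$ and $q$ together cut the leaves into at most $2k$ cells. Let $x$ be the vector which replaces each $Y_i$ by the mean of its cell. Its prior probability is at least $e^{-2}n^{-6k}$, so

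$$K(x,q)=\log\frac{f_x(Y)}{f_q(Y)}\le t .$$

There are at most $n^{2k}$ choices of the cells and, given the cells, at most $n^{4k}$ choices of $x$. For given cells, the means equal a given $x$ with probability at most $e^{-K(x,p)}$, because $f_p(Y)=f_x(Y)e^{-K(x,p)}$ on that event. Hence

$$\log P_p(\hat k<k)\le t-\inf\{K(x,p):K(x,q)\le t\text{ for some }q\text{ with }k(q)<k\}.\tag{5}$$

*Part a).* For $\beta>0$ put $F(c,\theta)=\min_u\{K(u,\theta)+\beta K(u,c)\}\ge0$. Pinsker's inequality gives $K(u,c)+K(v,c)\ge(v-u)^2$. With Lemma 1, this shows that for $|a-b|\ge\delta$,

$$F(c,a)+F(c,b)\ge2I(\delta)-\tau^2/(4\beta).$$

The signal $p$ takes $k+1$ values, while $q$ takes at most $k$. Assign to each value $\theta$ of $p$ a value $c$ of $q$ which minimizes $F(c,\theta)$. Two values of $p$ receive the same $c$, and each of them occupies at least $m$ leaves. Therefore, for $x$ and $q$ as in Eq. 5,

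$$K(x,p)+\beta t\ge\sum_iF(q_i,p_i)\ge2mI(\delta)-\frac{m\tau^2}{4\beta}.$$

Take $\beta=(\tau/2)\sqrt{m/t}$ and insert the result into Eq. 5.

*Part b).* Let $p$ equal $(1-\delta)/2$ on the smaller clade, $(1+\delta)/2$ on the rest of the larger clade, and $1$ elsewhere. Then $p\in\mathcal S$ and $k(p)=2$. Let $q$ equal $1/2$ on the larger clade and $1$ elsewhere, so that $k(q)=1$.

Under $q$, the variable $\log(f_p/f_q)$ is symmetric about $-2mI(\delta)$. So with $P_q$-probability at least $1/2-\alpha$, both $\tilde k\le1$ and $f_p/f_q\ge(1-\delta^2)^m$ hold. A change of measure gives the claim.

*Part c).* Here $t=o(n)$. In Eq. 5, Pinsker's inequality gives $\sum_i(x_i-q_i)^2\le t/2$. Since $K$ is bounded and uniformly continuous on $[0,1]\times[\eta,1-\eta]$, it follows that

$$K(x,p)=K(q,p)+o(n)\ge\mathcal E(p)+o(n),$$

uniformly in $x$ and $q$. This proves the upper bound.

Conversely, let $q$ attain $\mathcal E(p)$. Under $q$, the variable $\log(f_q/f_p)$ has mean $\mathcal E(p)$ and variance $O(n)$. By Chebyshev's inequality and the level condition, with $P_q$-probability at least $1/4$ both $\tilde k<k(p)$ and $\log(f_q/f_p)\le\mathcal E(p)+O(\sqrt n)$ hold. A change of measure gives the lower bound, which applies to $\hat k$ as well. □

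## 3. Scope

The upper bounds concern the estimators constructed here, not `treeSeg` itself, and we do not treat the confidence sets and bands of (1). The tree-specific bound in Theorem 1 b) takes $m$ as an input, whereas the $1/n$ rate and Theorem 2 need no knowledge of $\lambda$ or $\delta$. Numerical constants were not optimized, and we do not claim that Eq. 1 is necessary on every tree.

## References

1. M Behr, MA Ansari, A Munk, C Holmes, Testing for dependence on tree structures. *Proc. Natl. Acad. Sci. USA* **117**, 9787–9792 (2020), with Supplementary Information.
2. K Frick, A Munk, H Sieling, Multiscale change point inference. *J. R. Stat. Soc. B* **76**, 495–580 (2014).
3. N Verzelen, M Fromont, M Lerasle, P Reynaud-Bouret, Optimal change-point detection and localization. *Ann. Stat.* **51**, 1586–1610 (2023).
4. Y Yu, OH Madrid Padilla, A Rinaldo, Optimal partition recovery in general graphs. *Proc. AISTATS*, PMLR **151** (2022).
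5. Z Fan, L Guan, Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Stat.* **46**, 3217–3245 (2018).
6. P Bastide, M Mariadassou, S Robin, Detection of adaptive shifts on phylogenies by using shifted stochastic processes on a tree. *J. R. Stat. Soc. B* **79**, 1067–1093 (2017).
7. AY Zhang, HH Zhou, Minimax rates of community detection in stochastic block models. *Ann. Stat.* **44**, 2252–2280 (2016).
8. WM Fitch, Toward defining the course of evolution: Minimum change for a specific tree topology. *Syst. Zool.* **20**, 406–416 (1971).
9. ES Page, Continuous inspection schemes. *Biometrika* **41**, 100–115 (1954).
10. L Birgé, Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Stat.* **42**, 273–325 (2006).
11. D Sankoff, Minimal mutation trees of sequences. *SIAM J. Appl. Math.* **28**, 35–42 (1975).
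12. L Wasserman, A Ramdas, S Balakrishnan, Universal inference. *Proc. Natl. Acad. Sci. USA* **117**, 16880–16890 (2020).
13. MA Ansari, X Didelot, Bayesian inference of the evolution of a phenotype distribution on a phylogenetic tree. *Genetics* **204**, 89–98 (2016).
14. W Hoeffding, Asymptotically optimal tests for multinomial distributions. *Ann. Math. Stat.* **36**, 369–401 (1965).
15. L Finesso, CC Liu, P Narayan, The optimal error exponent for Markov order estimation. *IEEE Trans. Inf. Theory* **42**, 1488–1497 (1996).
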